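# On Orthogonal Solutions for Complementary Polar Conical Sets

Claude

*Autonomous unpublished manuscript*

Witzgall proved in 1970 that two complementary polar conical sets in real $n$-space, which meet a closed convex cone and its dual respectively, have orthogonal solutions if their directions of infinity are stable. A short proof is given here. It also covers his weaker hypothesis, which asks for one stable direction in the relative interior of each of the two cones of directions of infinity. The proof consists of one separation of a point from a convex set, followed by an appeal to symmetry. It uses no approximation, no subsequences, no earlier duality theorem, and no theorem on closed linear images.

Key words: Convex cones; duality; orthogonality; polarity; separation; stability.

## 1. Introduction

Throughout, $R$ is the real field, and a *cone* is a convex cone in $R^n$ that contains the origin. The *polar* and the *dual* of a cone $A$ are

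$$A^p=\{Y \mid Y^TX\le 0 \text{ for all } X\in A\},\qquad A^*=-A^p .$$

Fix closed cones $C,K$ and points $P,Q$. The sets

$$F=P+C,\qquad G=Q+C^p$$

are called *complementary polar conical sets*. Vectors $U,V$ are *orthogonal solutions* if

$$U\in F\cap K,\qquad V\in G\cap K^*,\qquad U^TV=0,\qquad (U-P)^T(V-Q)=0 .$$

When $C$ is a subspace and $K$ is the nonnegative orthant, orthogonal solutions exist as soon as both intersections are nonempty. This is Tucker's form [2] of linear programming duality. Witzgall [1] showed that the statement fails for general cones, and that a stability hypothesis restores it. His proof settles the polyhedral case by linear programming, replaces the given cones by reduced ones, approximates these by polyhedral cones, and shows that suitably normalized approximate solutions have a convergent subsequence.

Our aim is to prove his theorem directly from two basic facts [3, Theorems 11.3 and 14.1].

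**(A) Separation.** *If $W$ is a nonempty convex subset of a finite-dimensional Euclidean space and $w_0$ is a point of that space outside $W$, then the space contains a vector $z\ne0$ with $z^Tw\ge z^Tw_0$ for all $w\in W$.*

**(B) Polarity.** *If $A$ is a closed cone, then $A^{pp}=A$.*

The idea is to apply (A) inside the orthogonal complement of the directions of infinity. A vertical separating hyperplane would then have a normal that is both a difference of such directions and orthogonal to all of them. So the hyperplane is not vertical, and its normal yields a solution.

Section 2 states the results and section 3 contains the whole proof. Section 4 credits the borrowed ideas and compares the proof with the shortest alternative known to us.

## 2. Propositions

The *directions of infinity* of $F$ and of $G$ form the cones

$$D_F=\{D\in C\cap K \mid Q^TD=0\},\qquad D_G=\{E\in C^p\cap K^*\mid P^TE=0\}.$$

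A point $D$ of a closed cone $A$ is *stable in $A$* if the cone $A-R_\oplus D=\{X-\theta D\mid X\in A,\ \theta\ge0\}$ is closed. We write $S^I$ for the relative interior of a convex set $S$.

By (B), exchanging $(P,C,K)$ with $(Q,C^p,K^*)$ exchanges $F$ with $G$ and $D_F$ with $D_G$. We refer to this as *symmetry*.

**THEOREM S** (Witzgall). *Let $F$ meet $K$ and let $G$ meet $K^*$. Assume that some point of $D_F^I$ is stable in $C$ and in $K$, and that some point of $D_G^I$ is stable in $C^p$ and in $K^*$. Then orthogonal solutions exist.*

This is the strong form of the theorem, given in footnote 2 of [1]. The form displayed in [1] assumes that all directions of infinity are stable. It is a special case, because a nonempty convex set has a nonempty relative interior.

We obtain Theorem S by applying the following one-sided statement to each side.

**THEOREM H.** *Assume that $\mu=\inf\{Q^TU\mid U\in F\cap K\}$ is finite, and that the cones $C^p-D_G$ and $K^*-D_G$ are closed. Then some $V\in G\cap K^*$ satisfies $P^TV+\mu=P^TQ$.*

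Two further theorems follow from Theorem S, by the same deductions as in [1].

**THEOREM P** (real case). *If $C$ and $K$ are polyhedral, $F$ meets $K$, and $G$ meets $K^*$, then orthogonal solutions exist.*

PROOF: The cones $C,K,C^p,K^*$ are finitely generated, and finitely generated cones are closed [3, §19]. Adjoining one more generator therefore leaves each of them closed, so all directions of infinity are stable. —

(The version of Theorem P for arbitrary ordered fields in [1] is not part of Theorem S and is not treated here.)

**THEOREM I.** *If $F^I$ meets $K^I$ and $G^I$ meets $(K^*)^I$, then orthogonal solutions exist.*

PROOF: Let $U\in F^I\cap K^I$ and $E\in D_G$. Then $0\le U^TE=(U-P)^TE\le0$. A linear function that has one sign on a convex set and vanishes at a relative interior point vanishes on the whole set. Hence $E$ is orthogonal to $K$ and to $C$. Thus $-E\in C^p\cap K^*$, and $E$ is stable in both cones. Symmetry gives the same for $D_F$. —

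## 3. Proofs

Two inequalities are immediate from the definition of the polar. For $U\in F\cap K$, $V\in G\cap K^*$, and $E\in C^p\cap K^*$,

$$Q^TU+P^TV-P^TQ=U^TV-(U-P)^T(V-Q)\ge 0, \tag{1}$$

$$0\le U^TE\le P^TE. \tag{2}$$

Since $U^TV\ge0\ge(U-P)^T(V-Q)$, equality holds in (1) exactly when $U,V$ are orthogonal solutions.

PROOF OF THEOREM H: Let $H=D_G^\perp$. Then $P\in H$.

The polar of $C^p-D_G$ consists of those $X\in C$ with $X^TE\ge0$ for all $E\in D_G$. As $D_G\subseteq C^p$, this set is $C\cap H$. Now apply (B), and argue in the same way with $-K$ in place of $C$, to obtain

$$(C\cap H)^p=C^p-D_G,\qquad (K\cap H)^*=K^*-D_G. \tag{3}$$

The convex set

$$W=\{(U-X,\ Q^TU+t)\mid U\in K\cap H,\ X\in C\cap H,\ t>0\}\subseteq H\times R$$

does not contain $(P,\mu)$, because $U-X=P$ puts $U$ in $F\cap K$, and then $Q^TU+t>\mu$. By (A), applied *in the space $H\times R$*, there is a nonzero pair $(Z,\tau)$ with $Z\in H$ such that

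$$(Z+\tau Q)^TU-Z^TX+\tau t\ \ge\ P^TZ+\tau\mu$$

for all $U\in K\cap H$, $X\in C\cap H$, and $t>0$. The variables $U,X,t$ can be scaled independently by positive factors. Hence each of the three terms on the left is nonnegative, and the right side is nonpositive. By (3),

$$Z+\tau Q\in K^*-D_G,\qquad Z\in C^p-D_G,\qquad \tau\ge0,\qquad P^TZ+\tau\mu\le0 .$$

Choose $E_1,E_2\in D_G$ with $Z+\tau Q+E_1\in K^*$ and $Z+E_2\in C^p$. Put $E=E_1+E_2\in D_G$ and $Y=Z+E$. Then

$$Y+\tau Q\in K^*,\qquad Y\in C^p,\qquad P^TY+\tau\mu\le0. \tag{4}$$

Suppose that $\tau=0$. The set $F\cap K$ is nonempty because $\mu$ is finite, so (2) and (4) give $P^TY=0$, and thus $Y\in D_G$. Then $Z=Y-E$ is orthogonal to $H$ and also lies in $H$. This forces $(Z,\tau)=0$, a contradiction.

So $\tau>0$. By (4), the vector $V=Q+Y/\tau$ lies in $G\cap K^*$ and satisfies $P^TV+\mu\le P^TQ$. The opposite inequality follows from (1). —

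PROOF OF THEOREM S: Let $E_0\in D_G^I$ be stable in $A$, where $A$ is $C^p$ or $K^*$. For each $E\in D_G$ there is an $\varepsilon>0$ with $E_0-\varepsilon E\in D_G\subseteq A$, whence $-E\in A-R_\oplus E_0$. Therefore $A-D_G=A-R_\oplus E_0$, and this cone is closed.

By (1), the numbers

$$\mu=\inf\{Q^TU\mid U\in F\cap K\},\qquad \nu=\inf\{P^TV\mid V\in G\cap K^*\}$$

are finite, and $\mu+\nu\ge P^TQ$. Theorem H gives $V\in G\cap K^*$ with $P^TV+\mu=P^TQ$. By symmetry there is $U\in F\cap K$ with $Q^TU+\nu=P^TQ$. Adding these equations,

$$Q^TU+P^TV-P^TQ=P^TQ-\mu-\nu\le0 .$$

Equality therefore holds in (1), and $U,V$ are orthogonal solutions. —

## 4. Closed Images and Facial Reduction

Several ingredients of section 3 are old.

- Inequality (1), the cones $C^p-D_G$ and $K^*-D_G$, and the repair of a solution by adding directions of infinity all occur in [1]. There the last two belong to a reduction that precedes the polyhedral approximation.
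- Separating a point from a set such as $W$ is the textbook way to prove duality under Slater's condition [4, §5.3.2].
- Passing from $C,K$ to $C\cap H,K\cap H$ is a step of facial reduction in the sense of Borwein and Wolkowicz [5]. Permenter and Parrilo [6] study how dual solutions can be recovered after such a step by adding the reducing directions.

What this note contributes is the combination. Once the separation is carried out in $H\times R$, the reduced problem needs no analysis of its own: one does not have to find an interior point for it, approximate it, or bound its solutions.

We know of no second published proof of Theorem S as such. The shortest one that we can assemble from the literature goes through the image of the cone $K^*\times C^p\times R_\oplus$ under the map

$$(V,Y,t)\mapsto(V-Y,\ P^TY+t).$$

It rests on two theorems.

1. The criterion of Waksman and Epelman [7] (see also Pataki [8]) says that a linear image of a closed cone is closed if the cone of feasible directions is closed at each point of the cone that lies in the kernel. By (2), these points are here the triples $(E,E,0)$ with $E\in D_G$. The criterion therefore applies when all directions of infinity of $G$ are stable.
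2. Closedness of the image implies that the dual optimum is attained, with no duality gap. Results of this kind go back to Kretschmer [9]; see Shapiro [10] and the account in [11, Theorem 4.1].

Symmetry then finishes the argument as above. Written out in full, this route needs a proof of the closedness criterion and, after that, a separation argument for the second theorem. Section 3 needs only the separation argument. The work of the closedness criterion is replaced by the remark that a vector of $H$ orthogonal to $H$ is zero.

In fact the criterion is a consequence of Theorem H. Let $B$ be a matrix with kernel $L$, and assume that some point of $(K^*\cap L)^I$ is stable in $K^*$. Take $P=0$ and $C=L^\perp$. Then $D_G=K^*\cap L$, and $C^p-D_G=L$ is closed. The cone $K^*-D_G$ is closed by the first paragraph of the proof of Theorem S.

If $Q$ lies in the closure of $K^*+L$, then $Q^TU\ge0$ on $C\cap K$, so $\mu=0$. Theorem H now yields a point of $(Q+L)\cap K^*$, which means that $Q\in K^*+L$. Thus $K^*+L$ is closed. So is $BK^*$, since it is the image of $(K^*+L)\cap L^\perp$ under the restriction of $B$ to $L^\perp$, which is injective.
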